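# Gray-Coded Data Detection with Large Constellations: An Error Floor Under Every Tuning and a Tuning-Free Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the Gray-coding-based approximation used in mismatched message passing for massive MIMO stays near-optimal as the constellation grows. We consider uniform $M$-PAM with binary reflected Gray labeling over real i.i.d. Gaussian channels, in the large-system limit and for sufficiently large $M$. For exact as well as max-log bit metrics, the detector has a noiseless error floor at some loads below one, where zero forcing is error-free, and no tuning of its variance parameter removes this floor. In square systems, the best tuning leaves a decoupled noise standard deviation of order $M^{1/3}$, whose leading constant we identify. Matching the parameter to the decoupled noise variance leaves order $M$; for the max-log detector, this happens at every load of at least $0.95$. We also show that the exact recovery threshold of Bayes-optimal message passing is $1+(\kappa/\pi+o(1))\sqrt{\ln M}/M$ with $\kappa\approx0.903$, and that a single explicit function attains this expansion without any tuning.

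## I. Introduction

A massive multi-user MIMO receiver must recover $M_{\rm T}$ data symbols $\mathbf s_0$ from $M_{\rm R}$ observations $\mathbf y=\mathbf H\mathbf s_0+\mathbf n$. The large-MIMO approximate message passing (LAMA) algorithm [2], [3] does so by repeatedly applying a scalar posterior mean, which is expensive in hardware. Jeon, Maleki, and Studer [1] introduced a mismatched variant, M-LAMA, that uses a cheaper function with a tunable variance parameter $\tau$.

Their most successful function treats the bits of a Gray label as independent. It shows no visible loss in 16-QAM simulations, and its max-log version appears in a 256-QAM integrated circuit [4]. Reference [1] notes that the construction extends to larger constellations and recommends setting $\tau$ to the decoupled noise variance.

We ask whether the approximation remains near-optimal for large constellations and, if not, whether tuning can repair it. Both answers are negative. At loads $\beta=M_{\rm T}/M_{\rm R}$ near one, message passing with a large constellation makes progress only through a small gain over the identity function. This gain shrinks as the constellation grows, whereas the distortion caused by the Gray approximation does not.

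### A. Contributions

All results concern the model of Section II, with the system size tending to infinity first and $M=2^m$ then taken large.

- We prove that the Gray-coded detector has an error floor at all loads $\beta\ge\beta_0$, for some $\beta_0<1$ independent of $M$, under every tuning schedule and even without noise (Theorem 1(a)).
- We determine to first order the smallest decoupled noise that tuning can achieve for $\beta=1$ and fixed noise variance. Its standard deviation grows as $M^{1/3}$ (Theorem 1(b)).
- We prove that the recommended tuning retains only a bounded number of bits per symbol at loads near one. For max-log metrics, $\beta\ge0.95$ suffices (Theorem 2).
- We determine the first-order excess of LAMA's exact recovery threshold over one, and attain it with a function that depends only on $M$ (Theorem 3).

These statements are asymptotic. They make no claim about a particular standardized constellation and do not conflict with the simulations in [1].

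### B. Related Work

We use the state evolution (SE) theorem of Bayati and Montanari [5]. The exact recovery threshold of LAMA was defined and evaluated numerically for fixed constellations in [2], [3]. The link between such thresholds and worst-case denoising error is developed in [6]. The box relaxation has threshold $1+1/(M-1)$ [7], [1]. We are not aware of an earlier large-$M$ expansion for LAMA.

Computing soft symbols from independent bits is standard in iterative receivers [8], [9]. The loss caused by bit independence has been studied at the interface to the channel decoder [10], [11], whereas we study it inside the detector's feedback loop. Reference [12] proves SE for hard slicers and simulates 4- and 8-PAM. Iteration-by-iteration tuning is studied in [13], [1]. Our lower bounds cover all schedules and do not assume that such tuning is optimal.

### C. Notation

The standard Gaussian density, distribution function, and tail function are $\varphi$, $\Phi$, and $Q$. The $\mathcal N(0,\sigma^2)$ density is $\varphi_\sigma$, and $\langle\cdot\rangle$ averages the entries of a vector. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless they depend on a parameter that has been fixed.

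## II. M-LAMA with PAM Constellations

### A. System Model and State Evolution

The entries of $\mathbf H$ are i.i.d. $\mathcal N(0,1/M_{\rm R})$, those of $\mathbf n$ are i.i.d. $\mathcal N(0,N_0)$, and those of $\mathbf s_0$ are i.i.d. uniform on
$$\mathcal O=\{1,3,\dots,2M-1\},\qquad M=2^m .$$
This is $M$-PAM shifted by $M$, which is immaterial because the receiver knows $\mathbf H$. Starting from $\mathbf s^1=M\mathbf 1$ and $\mathbf r^1=\mathbf y-\mathbf H\mathbf s^1$, M-LAMA computes
$$\mathbf z^t=\mathbf s^t+\mathbf H^{\mathsf T}\mathbf r^t,\qquad \mathbf s^{t+1}=\mathsf F_t(\mathbf z^t),\qquad \mathbf r^{t+1}=\mathbf y-\mathbf H\mathbf s^{t+1}+\beta\mathbf r^t\langle \mathsf F_t'(\mathbf z^t)\rangle .$$

Let $S$ be uniform on $\mathcal O$, let $Z\sim\mathcal N(0,1)$ be independent of $S$, and set
$$Y=S+\sigma Z,\qquad \Psi(\sigma;\mathsf F)=\mathbb E[(\mathsf F(Y)-S)^2].$$
Suppose that the $\mathsf F_t$ are deterministic and Lipschitz, and let $M_{\rm T}\to\infty$ with $\beta$ and $t$ fixed. By [5], the empirical law of the entries of $(\mathbf s_0,\mathbf z^t)$ converges to the law of $(S,S+\sigma_tZ)$, where
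$$\sigma_1^2=N_0+\beta\frac{M^2-1}{3},\qquad \sigma_{t+1}^2=N_0+\beta\,\Psi(\sigma_t;\mathsf F_t).\tag{1}$$
Our theorems are statements about (1). Reference [1] uses the same recursion, per real dimension, for $M^2$-QAM.

### B. Exact Recovery Thresholds

Let $\operatorname{mmse}(\sigma)=\inf_{\mathsf F}\Psi(\sigma;\mathsf F)$, which is nondecreasing in $\sigma$.

**Definition 1.** The exact recovery thresholds of LAMA and of a fixed function $\mathsf F$ are
$$\beta^{\max}=\inf_{\sigma>0}\frac{\sigma^2}{\operatorname{mmse}(\sigma)},\qquad \beta(\mathsf F)=\inf_{\sigma>0}\frac{\sigma^2}{\Psi(\sigma;\mathsf F)}\le\beta^{\max}.$$

If $N_0=0$ and $\beta<\beta(\mathsf F)$, then using $\mathsf F$ in every iteration drives $\sigma_t$ to zero geometrically. If $\beta>\beta^{\max}$, no choice of functions drives $\sigma_t$ to zero, by the monotonicity of $\operatorname{mmse}$. The identity function, which corresponds to zero forcing, has threshold one.

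### C. Functions Close to Clipping

Let $\bar r$ denote $r$ clipped to $[0,2M]$, and write $\xi=e^{-\pi^2\sigma^2/2}$. Define
$$A(x)=\int_0^x\mathbb E\big[(Z^2-v^2)\mathbb 1\{Z>v\}\big]\,dv,\qquad \gamma=A(\infty)=\frac4{3\sqrt{2\pi}},\qquad \kappa=\int_{\mathbb R}\frac{\varphi^2}{\Phi}\approx0.903 .$$
The function $A$ is increasing and concave. The next lemma, proved in Appendix A, separates the gain due to the constellation's edges from the loss due to distortion.

**Lemma 1.** *Let $\sigma\ge1$.*

*(a) Suppose that $\mathsf F(r)=\bar r+\varepsilon(r)$ with $|\varepsilon|\le B$ and $B\ge1$. Put $\Delta=\frac1{2M}\int_0^{2M}\varepsilon^2$. Then*
$$\Psi(\sigma;\mathsf F)=\sigma^2-\frac{\sigma^3}{M}A\Big(\frac{2M}\sigma\Big)+\mathbb E[\varepsilon(Y)^2]+O\big(B\sigma^2(M^{-1}+\xi)\big).\tag{2}$$
*Moreover, $\mathbb E[\varepsilon(Y)^2]=\Delta+O(B^2(\sigma/M+\xi))$, and $\mathbb E[\varepsilon(Y)^2]\ge c\Delta$ if $\sigma\le M$.*

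*(b) If $\sigma\le M$, then $\operatorname{mmse}(\sigma)\ge\sigma^2-C\sigma^3/M-C\sigma^4\xi^2$. If $\sigma\to\infty$ and $\sigma/M\to0$, the first $C$ can be replaced by $\kappa+o(1)$.*

## III. Mismatched Data Detection with the Gray-Coding-Based Approximation

### A. A Dyadic Recursion

Bit $j\in\{1,\dots,m\}$ of the binary reflected Gray label of a symbol $a$ is $g_j(a)$, where
$$g_j(x)=\operatorname{sign}\cos(\pi x/2^{j+1}).$$
We call the odd multiples of $2^j$, where $g_j$ changes sign, the *boundaries* of bit $j$. With $w_a=e^{-(r-a)^2/(2\tau)}$, the two log-likelihood ratio (LLR) rules of [1] are
$$\Lambda_j^{\rm exact}=\ln\frac{\sum_{g_j(a)=1}w_a}{\sum_{g_j(a)=-1}w_a},\qquad \Lambda_j^{\text{max-log}}=\ln\frac{\max_{g_j(a)=1}w_a}{\max_{g_j(a)=-1}w_a}.$$
The Gray function $\mathsf G_\tau(r)$ is the mean of the random symbol whose bits are independent with means $\mu_j=\tanh(\Lambda_j/2)$. It is Lipschitz for every $\tau>0$. For $M=4$ it equals $4-\mu_2(2+\mu_1)$, which is the formula in [1] up to shift and sign conventions. Unless stated otherwise, our results hold for both rules.

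For $0\le j\le m$, let $I_j\subseteq[0,2M]$ be the dyadic interval of length $2^{j+1}$ that contains $\bar r$. Let $b_j$ be its midpoint and $d_j=|b_j-\bar r|$. Thus $b_0$ is the nearest symbol, and for $j\ge1$, $b_j$ is the nearest boundary of bit $j$. Let $\rho_j=g_j(b_0)\mu_j\in[-1,1]$ be the reliability of the hard decision on bit $j$. The following lemma is proved in Appendix B.

**Lemma 2.** *We have $\mathsf G_\tau(r)=x_m$, where $x_j\in I_j$ is given by*
$$x_0=b_0,\qquad x_j=\rho_jx_{j-1}+(1-\rho_j)b_j.\tag{3}$$
*Furthermore:*

*(a) $1-\rho_j\le4e^{-d_j^2/(2\tau)}$. For the max-log rule, $\rho_j\ge0$ and the factor $4$ can be replaced by $2$.*

*(b) $|x_j-\bar r|\le C\min\{1+\sqrt\tau,\,M\}$ for all $j$.*

*(c) If $J\le m$ and $r\in[0,2M]$ has distance at least $R\ge1+\sqrt\tau$ from all multiples of $2^{J+1}$, then $|x_m-x_J|\le C\sqrt\tau\,e^{-R^2/(4\tau)}$.*

Each uncertain bit therefore pulls the estimate toward its boundary. This is an effect of the reflections in the Gray code. Under natural binary labeling, the symbol is affine in its bits, and exact LLRs reproduce the posterior mean.

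### B. Distortion of the Gray Function

Define the distortion
$$\Delta_M(\tau)=\frac1{2M}\int_0^{2M}(\mathsf G_\tau(r)-r)^2\,dr .$$
For the true posterior mean, the analogous quantity becomes arbitrarily small if we let $M\to\infty$ and then $\tau\to\infty$. The next lemma, proved in Appendix C, shows that the Gray function behaves differently.

**Lemma 3.**

*(a) As $M\to\infty$, $\Delta_M(\tau)$ converges to a limit $\delta(\tau)$, uniformly on $(0,T]$ for every $T$. The limit is continuous and strictly positive, and $\delta(0+)=1/3$.*

*(b) There is a $T_0$ such that $\Delta_M(\tau)\ge c\min\{\tau,M^2\}$ for all $\tau\ge T_0$.*

*(c) For the max-log rule, $\Delta_M(\tau)\ge0.052\,\ell^2$ whenever $\ell$ is a sufficiently large power of two, $M\ge128\,\ell$, and $0.94\,\ell^2\le\tau\le\ell^2$.*

Parts (a) and (b) imply that
$$\delta_\star=\inf_{\tau>0}\delta(\tau)\in(0,1/3].$$
This constant depends only on the LLR rule.

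### C. Optimal Tuning

A *schedule* is any deterministic sequence $\tau_t>0$, possibly depending on $M$, $\beta$, and $N_0$. The detector uses $\mathsf F_t=\mathsf G_{\tau_t}$.

**Theorem 1.**

*(a) There exist $\beta_0<1$, $\sigma_0>0$, and $M_0$ such that $\sigma_t\ge\sigma_0$ for all $t$ and every schedule, whenever $M\ge M_0$, $\beta\ge\beta_0$, and $N_0\ge0$.*

*(b) Let $\beta=1$ and fix $N_0\ge0$. As $M\to\infty$,*
$$\inf_{\rm schedules}\ \inf_t\ \sigma_t=(1+o(1))\left(\frac{(N_0+\delta_\star)M}{\gamma}\right)^{1/3}.$$

The proof is given in Appendix D. By part (a), decisions based on $\mathbf z^t$ have a symbol error rate of at least $Q(1/\sigma_0)$. For $N_0=0$ and $\beta_0\le\beta<1$, zero forcing, the box relaxation, and LAMA all recover the data.

In part (b), the approximation acts as additional channel noise of variance $\delta_\star$. The decoupled channel carries at most $\frac12\log_2(1+M^2/(3\sigma_t^2))$ bits. In a noiseless square system, the best-tuned detector therefore retains at most $\frac23m+O(1)$ of the $m$ bits per symbol.

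### D. Suboptimal Tuning

The choice recommended in [1] is $\tau_t=\sigma_t^2$. The following result, also proved in Appendix D, shows that it can be far worse than optimal tuning.

**Theorem 2.** *Let $\tau_t=\sigma_t^2$. There exist $\beta_1<1$, $c>0$, and $M_1$ such that $\sigma_t\ge cM$ for all $t$, whenever $M\ge M_1$, $\beta\ge\beta_1$, and $N_0\ge0$. For the max-log rule, one can take $\beta_1=0.95$.*

In this regime, the decoupled channel carries only $O(1)$ bits per symbol, regardless of $m$.

## IV. Mismatched Data Detection Without Tuning

We now construct a function that has no variance parameter. For large $M$, set
$$\alpha=\frac{\sqrt{\ln M}-1}{\pi},\qquad \psi=\frac{\varphi}{\Phi},\qquad \nu(r)=\min\{1,\alpha\operatorname{dist}(r,\mathcal O)\},$$
and define the Lipschitz function
$$\mathsf F_M(r)=r+\frac{\sin\pi r}{\pi\sqrt M}+\nu(r)\,p(r),\qquad p(r)=\alpha\left[\psi\Big(\frac r\alpha\Big)-\psi\Big(\frac{2M-r}\alpha\Big)\right].\tag{4}$$

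The sine term attracts the estimate to the symbols and supplies the gain at low noise levels. The term $p$ supplies the gain at higher noise levels. It is the correction made by the hypercube prior of [1], with the two edges treated separately and the variance frozen at $\alpha^2$. The factor $\nu$ makes every symbol a fixed point.

**Theorem 3.** *As $M\to\infty$, both $\beta(\mathsf F_M)$ and $\beta^{\max}$ equal*
$$1+\Big(\frac\kappa\pi+o(1)\Big)\frac{\sqrt{\ln M}}{M}.$$

The proof is given in Appendix E. Thus LAMA's excess load is larger than that of the box relaxation by an unbounded factor, and tuning contributes nothing to it at first order.

The two thresholds cannot be made equal at finite $M$. Since $\operatorname{mmse}(\sigma)/\sigma^2$ vanishes at $0$ and $\infty$, the infimum defining $\beta^{\max}$ is attained at some $\sigma'$. A continuous $\mathsf F$ with $\beta(\mathsf F)=\beta^{\max}$ would have to be the posterior mean at $\sigma'$. But then $\mathsf F(1)>1$, so that $\Psi(\sigma;\mathsf F)/\sigma^2\to\infty$ as $\sigma\to0$, a contradiction.

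## V. Conclusions

For sufficiently large PAM constellations, the Gray-coding-based approximation fails at loads that zero forcing supports. In square systems, optimal tuning reduces the decoupled noise standard deviation from order $M$ to order $M^{1/3}$, but no further. A fixed function avoids the error floor and attains LAMA's excess load to first order.

Several questions remain open. We have not evaluated $\delta_\star$ or the smallest $M$ at which the error floor appears. Our analysis covers neither other Gray codes nor the damped, variance-based updates of the circuit in [4].

## Appendix A: Proof of Lemma 1

The density of $Y$ is $q/M$, where $q(r)=\sum_{a\in\mathcal O}\varphi_\sigma(r-a)$. By Poisson summation, the sum over all odd integers is $\frac12+O(\xi)$ and its derivative is $O(\xi)$. Put $v=\operatorname{dist}(r,\{0,2M\})/\sigma$. Bounding the Gaussian tails of the sums gives
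$$|q-\tfrac12|\le C(\xi+e^{-v^2/4}),\qquad |q'|\le C(\xi+\sigma^{-1}e^{-v^2/4})\qquad\text{on }[0,2M],\tag{5}$$
$$q+\sigma|q'|+\sigma^2q'^2/q\le Ce^{-v^2/4}\qquad\text{outside }[0,2M].\tag{6}$$
For the last term in (6), Cauchy–Schwarz gives $q'^2/q\le\sigma^{-4}\sum_a(r-a)^2\varphi_\sigma(r-a)$.

If $\sigma\le M$, every $r\in[0,2M]$ has at least $c\sigma$ symbols within distance $2\sigma$, so $q\ge c$ there. If $\sigma\to\infty$ and $\sigma/M\to0$, Riemann sums give
$$2q(\sigma w)\to\Phi(w),\qquad 2\sigma q'(\sigma w)\to\varphi(w)\tag{7}$$
locally uniformly in $w$. The right edge is symmetric.

*(a)* Let $f=A'$, which decreases from $1/2$ to $0$. Then
$$\mathbb E[(\bar Y-S)^2]=\sigma^2-\frac{2\sigma^2}M\sum_{a\in\mathcal O}f(a/\sigma)=\sigma^2-\frac{\sigma^3}MA(2M/\sigma)+O(\sigma^2/M).$$
For the cross term, write $\bar Y-S=\sigma Z-(Y-\bar Y)$. We have
$$\mathbb E[\sigma Z\,\varepsilon(Y)]=-\frac{\sigma^2}M\int\varepsilon q'.$$
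By (5) and (6), $\int|q'|\le C(1+M\xi)$ and $\mathbb E|Y-\bar Y|\le C\sigma^2/M$. This proves (2). The claims about $\mathbb E[\varepsilon(Y)^2]=M^{-1}\int\varepsilon^2q$ follow from (5), (6), and $q\ge c$.

*(b)* Brown's identity [14] states that
$$\operatorname{mmse}(\sigma)=\sigma^2-\frac{\sigma^4}M\int \frac{q'^2}{q}.$$
For any $V\ge0$, the region $v\ge V$ contributes at most $C(\sigma^{-1}e^{-V^2/4}+M\xi^2)$ to the integral. Taking $V=0$ gives the first claim. For fixed $V$, (7) shows that the region $v<V$ contributes at most $(\kappa+o(1))/\sigma$. Letting $V\to\infty$ gives the second claim. ∎

## Appendix B: Proof of Lemma 2

Let $x_j$ be the mean of the random symbol when all bits above $j$ are frozen at their hard decisions. This symbol lies in $I_j$, so $x_j\in I_j$.

Reflection of $I_j$ about $b_j$ flips bit $j$ and preserves all other bits. Bit $j$ disagrees with its hard decision with probability $(1-\rho_j)/2$. Hence $x_j$ is the average of $x_{j-1}$ and $2b_j-x_{j-1}$ with weights $(1+\rho_j)/2$ and $(1-\rho_j)/2$, which is (3).

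*(a)* A symbol that disagrees with $b_0$ in bit $j$ lies beyond one of the boundaries adjacent to $\bar r$. Put $z=|r-\bar r|$. In either direction, the $k$th symbol beyond that boundary ($k\ge0$) has distance at least $z+d_j+1+2k$ from $r$. The symbol $b_0\pm2k$ in the same direction then also belongs to $\mathcal O$, and its distance is at most $z+1+2k$. The ratio of their weights is at most $e^{-d_j^2/(2\tau)}$.

Summing over $k$ and both directions bounds the exact disagreement probability by $2e^{-d_j^2/(2\tau)}$. For the max-log rule, the case $k=0$ gives $g_j(b_0)\Lambda_j\ge d_j^2/(2\tau)$, and we use $1-\tanh(x/2)\le2e^{-x}$.

*(b)* By (3),
$$|x_j-\bar r|\le1+\sum_{1\le k\le j}(1-\rho_k)d_k.$$
Bits with $2^k\le\sqrt\tau$ contribute at most $4\sqrt\tau$, since $d_k\le2^k$. The remaining $b_k$ are distinct points of a grid with spacing greater than $\sqrt\tau$, so by (a) they contribute at most $C\sqrt\tau$. The bound $2M$ is trivial.

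*(c)* For $j>J$ we have $d_j\ge R$, so (a) and (b) give
$$|x_j-x_{j-1}|=(1-\rho_j)|b_j-x_{j-1}|\le Cd_je^{-d_j^2/(2\tau)}\le C\sqrt\tau\,e^{-d_j^2/(4\tau)}.$$
These $b_j$ are distinct points of a grid with spacing $2^{J+1}\ge2R$. Summing over $j$ proves the claim. ∎

## Appendix C: Proof of Lemma 3

### Part (a): Existence and continuity

A superscript $\infty$ indicates that $\mathcal O$ is replaced by all odd integers and that there is no clipping. The function $x_J^\infty(r)-r$ has period $2^{J+1}$. Let $\delta_J(\tau)$ be its mean square over one period.

Fix $T$ and $J$. As $M\to\infty$, we have $x_J-x_J^\infty\to0$ uniformly over $\tau\le T$ and $r\in[\sqrt M,2M-\sqrt M]$, because the omitted weights are uniformly negligible.

Now apply Lemma 2(c) with $R=2^{J/2}$. It excludes a fraction $2^{-J/2}$ of all $r$, and on these we use Lemma 2(b). We obtain
$$\lim_{J\to\infty}\ \limsup_{M\to\infty}\ \sup_{\tau\le T}|\Delta_M(\tau)-\delta_J(\tau)|=0 .$$
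Hence $\delta_J$ and $\Delta_M$ converge uniformly on $(0,T]$ to a common limit $\delta$.

Each $\delta_J$ is continuous. As $\tau\to0$, $x^\infty_J(r)$ tends to the nearest odd integer for almost every $r$, so $\delta_J(0+)=1/3$. Both properties pass to $\delta$.

### Part (a): Positivity

Fix $\tau$. We show that the limiting shape of the Gray function next to a high-order boundary has an imaginary period, and so cannot be the identity.

For $0<u<2$, the recursion (3) reads
$$x_0^\infty(u)=1,\qquad x_j^\infty=x_{j-1}^\infty+(1-\mu_j^\infty)(2^j-x_{j-1}^\infty).\tag{8}$$
Let $b$ be an odd multiple of $2^J$. By (3) and periodicity,
$$x_J^\infty(b+u)-b=\rho_J^\infty(b+u)\,x_{J-1}^\infty(u).$$
As $J\to\infty$, the right side converges uniformly on $(0,2)$ to $U(u)=\theta(u)\lim_jx_j^\infty(u)$, where $\theta$ is the soft sign bit given below.

For the max-log rule,
$$\theta(u)=\tanh\frac u\tau,\qquad \mu_j^\infty(u)=\tanh\frac{2^{j-1}(2^{j-1}+1-u)}\tau .$$
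For the exact rule, $\theta$ and $\mu_j^\infty$ are the averages of $\operatorname{sign}(a)$ and $g_j(a)$ over odd $a$, with weights $e^{ua/\tau-a^2/(2\tau)}$. Replacing $u$ by $u+\mathrm i\pi\tau$ multiplies every weight by $-1$.

Let $\Omega$ be the strip $0<\operatorname{Re}u<2$, with the zeros of the sum of the weights removed in the exact case. The set $\Omega$ is connected, contains $(0,2)$, and is invariant under translation by $\mathrm i\pi\tau$. For both rules, $\theta$ and the $\mu_j^\infty$ are holomorphic on $\Omega$ and have period $\mathrm i\pi\tau$.

On compact subsets of $\Omega$ we have $|1-\mu_j^\infty|\le Ce^{-4^j/(8\tau)}$, so $\sum_j2^j|1-\mu_j^\infty|$ converges uniformly. By (8), the $x_j^\infty$ are locally bounded and converge locally uniformly. Thus $U$ extends to a holomorphic function on $\Omega$ with period $\mathrm i\pi\tau$. By the identity theorem, $U(u)=u$ cannot hold throughout $(0,2)$. Therefore
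$$\zeta=\int_0^2(U(u)-u)^2\,du>0 .$$

Choose $J$ large. By Lemma 2(c), for large $M$ we have $\int_b^{b+2}(\mathsf G_\tau(r)-r)^2\,dr\ge\zeta/2$ at every odd multiple $b$ of $2^J$ that is farther than $2\sqrt M$ from the edges. It follows that $\delta(\tau)\ge\zeta/2^{J+2}>0$.

### Part (b)

Write $h=\sqrt\tau$, and let $\Gamma$ be a large constant to be chosen.

*Case 1: $h\le M/(2\Gamma)$.* Choose $J\le m$ with $\Gamma h\le2^J<2\Gamma h$. Let $b\in(0,2M)$ be an odd multiple of $2^J$, and let $r=b+uh$ with $0<u\le1/4$.

Below, $\eta$ denotes errors of size $O(\Gamma/h+\Gamma e^{-(\Gamma-1)^2/4})$. These can be made arbitrarily small by choosing first $\Gamma$ and then $T_0$ large. Since $b_J=b$, (3) and Lemma 2(c) give
$$\frac{r-\mathsf G_\tau(r)}h\ge u-\rho_JH-\eta,\qquad H=\frac{x_{J-1}-b}h\ge0 .\tag{9}$$
We claim that
$$\rho_JH\le0.93\,u+Cu^2+\eta,\tag{10}$$
with $C$ independent of $\Gamma$.

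For the max-log rule, $H\le C$ by Lemma 2(b). The symbol $b-1$ disagrees with $b_0$ in bit $J$, so $\rho_J\le(u+1/h)^2/4$. This gives (10).

For the exact rule, comparing the sums with integrals gives, uniformly in $j$,
$$\rho_j=P_j+O\big(h^{-1}+e^{-(\Gamma-1)^2/4}\big),\qquad P_j=g_j(b_0)\,\mathbb E[g_j(r+hZ)].$$
Let $W$ be a standard Brownian motion. Since $g_j$ is odd about each of its boundaries, $P_j$ is the probability that $r+hW$ hits no boundary of bit $j$ up to time one. In particular,
$$P_J\le1-2Q(u)\le\sqrt{2/\pi}\,u .$$

Choose $i$ with $L=2^i/h\in[1/2,1)$. For $i\le j<J$, the boundaries adjacent to $r$ are $b\pm2^j$, and $b_j=b+2^j$. Hence $P_j\ge c$ and
$$1-P_j\le2Q(2^{j-i}L-u)+2Q(2^{j-i}L+u).$$
For large $\Gamma$ and $T_0$, these $\rho_j$ therefore lie in $[0,1]$. Since $x_{i-1}\le b+2^i$, (3) gives $x_i\le b+2^i$. By induction,
$$x_{J-1}-b\le2^i+\sum_{i<j<J}(1-\rho_j)(2^j-2^i).$$
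Consequently $H\le f_0(L)+Cu+\eta$, where
$$f_0(L)=L+4\sum_{k\ge1}(1-2^{-k})\,2^kL\,Q(2^kL).$$

The function $xQ(x)$ decreases for $x\ge1$. On each of the intervals $[0.5,0.7]$, $[0.7,0.9]$, and $[0.9,1]$, we bound $L$ at the right endpoint and the series at the left endpoint. This bounds $f_0$ by $1.155$, $1.148$, and $1.132$, respectively. Since $1.155\sqrt{2/\pi}<0.93$, (10) follows.

By (9) and (10), we can fix a small $u_0>0$, then $\Gamma$, and then $T_0$, so that
$$r-\mathsf G_\tau(r)\ge u_0h/20\qquad\text{for }u\in[u_0,2u_0].$$
There are at least $M/(2\Gamma h)$ choices of $b$. Hence $\Delta_M(\tau)\ge c\tau$.

*Case 2: $h>M/(2\Gamma)$.* For $r\in[0,2M]$, all weights lie in $[e^{-8\Gamma^2},1]$, so $|\rho_m|\le\tanh(4\Gamma^2)$. Since $b_m=M$, (3) gives
$$|\mathsf G_\tau(r)-M|\le M\tanh(4\Gamma^2).$$
Thus $|\mathsf G_\tau(r)-r|\ge cM$ on an interval of length $cM$ next to zero, and $\Delta_M(\tau)\ge cM^2$.

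### Part (c)

Let $b\in(0,2M)$ be a multiple of $4\ell$, let $r=b+u\ell$ with $0<u\le1.3$, and let $2^J=2\ell$. All reliabilities lie in $[0,1]$, so $b\le x_J\le b+2\ell$.

The point $b$ is a boundary of some bit $k>J$. For this bit, $b_k=b$ and $\rho_k\le(u\ell+1)^2/(4\tau)$. The points $b_j$ with $j>J$ are distinct multiples of $4\ell$. We unroll (3) from $J$ to $m$, drop the terms with $b_j\le b$, and use Lemma 2(a) with $\tau\le\ell^2$:
$$\frac{\mathsf G_\tau(r)-b}{\ell}\le2\rho_k+\sum_{n\ge1}8n\,e^{-(4n-u)^2/2}.$$

The first term is at most $0.532\,u^2+O(1/\ell)$. The terms with $n\ge2$ sum to less than $10^{-6}$. For $n=1$ we have
$$8e^{-(4-u)^2/2}\le0.009+u^2/8 .$$
Indeed, for $u\le0.3$ the left side is below $0.009$. On $[0.3,1.3]$, its ratio to $u^2$ first decreases and then increases, and the endpoint values are below $0.095$ and $0.124$.

For large $\ell$, we conclude that
$$\frac{r-\mathsf G_\tau(r)}{\ell}\ge f_1(u)-0.01,\qquad f_1(u)=u-0.66\,u^2\ge0.$$
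Therefore
$$\int_b^{b+1.3\ell}(\mathsf G_\tau(r)-r)^2\,dr\ge\ell^3\int_0^{1.3}(f_1^2-0.02f_1)\,du\ge0.106\,\ell^3 .$$
The mirrored argument applies to the left of $b$. There are $M/(2\ell)-1$ choices of $b$, so
$$\Delta_M(\tau)\ge0.053\,\ell^2(1-2\ell/M)\ge0.052\,\ell^2 .\qquad∎$$

## Appendix D: Proofs of Theorems 1 and 2

We use the following consequence of (1): if $\sigma_1\ge\sigma_0$ and $N_0+\beta\Psi(\sigma;\mathsf F)\ge\sigma_0^2$ for all $\sigma\ge\sigma_0$ and all functions permitted at level $\sigma$, then $\sigma_t\ge\sigma_0$ for all $t$. In each application below, the condition on $\sigma_1$ holds for large $M$.

### A bound that is uniform in $\tau$

Let $1\le\sigma\le\sqrt M$, so that $\sigma^2(M^{-1}+\xi)\le C$. For $\tau\ge T_0$, apply Lemma 1(a) with $B=C\min\{\sqrt\tau,M\}$. Lemma 3(b) gives $\mathbb E[\varepsilon(Y)^2]\ge cB^2$, while the error term in (2) is $O(B)$. Hence there is an absolute constant $T$ such that, for large $M$ and all $\tau\ge T$,
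$$\Psi(\sigma;\mathsf G_\tau)\ge\sigma^2-\gamma\sigma^3/M+1 .$$
For $\tau\le T$, we use Lemmas 1(a) and 3(a) with a constant $B$. Since $\delta_\star<1$, the two cases combine to give
$$\Psi(\sigma;\mathsf G_\tau)\ge\sigma^2-\frac{\gamma\sigma^3}M+\delta_\star-C\sigma^2(M^{-1}+\xi)-o(1)\tag{11}$$
as $M\to\infty$, uniformly over $\tau>0$ and $1\le\sigma\le\sqrt M$.

### Proof of Theorem 1(a)

Choose $\sigma_0\ge1$ so large that the term $C\sigma^2\xi$ in (11) is at most $\delta_\star/4$ for all $\sigma\ge\sigma_0$. By Lemma 1(b), we may also require $\operatorname{mmse}(2\sigma_0)\ge2\sigma_0^2$ for large $M$.

Use (11) on $[\sigma_0,2\sigma_0]$ and the monotonicity of $\operatorname{mmse}$ above this interval. For large $M$, this gives
$$\Psi(\sigma;\mathsf G_\tau)\ge\sigma_0^2+\delta_\star/2\qquad\text{for all }\sigma\ge\sigma_0,\ \tau>0 .$$
The claim follows with $\beta_0=\sigma_0^2/(\sigma_0^2+\delta_\star/2)$. ∎

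### Proof of Theorem 1(b)

Let $\sigma_\star=((N_0+\delta_\star)M/\gamma)^{1/3}$, and fix $0<\eta<1/2$.

For the lower bound, put $\sigma_0=(1-\eta)\sigma_\star$. For large $M$, the function $\sigma^2-\gamma\sigma^3/M$ increases on $[\sigma_0,2\sigma_\star]$. On this interval, (11) yields
$$N_0+\Psi(\sigma;\mathsf G_\tau)\ge\sigma_0^2+(N_0+\delta_\star)\big(1-(1-\eta)^3\big)-o(1)\ge\sigma_0^2 .$$
For $\sigma\ge2\sigma_\star$, Lemma 1(b) gives $\Psi\ge\operatorname{mmse}(2\sigma_\star)\ge4\sigma_\star^2-O(1)\ge\sigma_0^2$. Thus $\sigma_t\ge(1-\eta)\sigma_\star$ for every schedule.

For the upper bound, fix $\tau$ with $N_0+\delta(\tau)\le(1+\eta)(N_0+\delta_\star)$ and use it in every iteration. On the interval $(1+\eta)\sigma_\star\le\sigma\le\sigma_1$, we have $A(2M/\sigma)\ge c$ and $\sigma\to\infty$. Lemmas 1(a) and 3(a) therefore give, uniformly on this interval,
$$N_0+\Psi(\sigma;\mathsf G_\tau)-\sigma^2\le N_0+\delta(\tau)+o(1)-(1-o(1))\frac{\sigma^3}MA(2M/\sigma).$$
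Because $A$ is concave with $A(0)=0$, the function $\sigma^3A(2M/\sigma)$ increases in $\sigma$. The right side is thus at most
$$(N_0+\delta_\star)\big[(1+\eta)-(1+\eta)^3\big]+o(1),$$
which is negative for large $M$. So $\sigma_t^2$ decreases by a fixed amount per iteration until $\sigma_t<(1+\eta)\sigma_\star$. Letting $\eta\to0$ completes the proof. ∎

### Proof of Theorem 2

For $1\le\sigma\le M$, Lemma 1(a) with $B=C\sigma$ gives
$$\Psi(\sigma;\mathsf G_{\sigma^2})=\sigma^2+\Delta_M(\sigma^2)+O(\sigma^3/M+1).\tag{12}$$
Let $\ell=M/K$, where $K$ is a sufficiently large fixed power of two, and let $M$ be large. By Lemma 1(b),
$$\Psi(\sigma;\mathsf G_{\sigma^2})\ge\operatorname{mmse}(\ell)\ge0.99\,\ell^2\qquad\text{for all }\sigma\ge\ell .$$

On $[\ell/2,\ell]$, (12) and Lemma 3(b) give $\Psi\ge(1+c)\sigma^2$. Hence $\sigma_t\ge\ell/2$ for all $t$ whenever $\beta\ge\max\{1/2,1/(1+c)\}$.

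For the max-log rule, (12) and Lemma 3(c) give $\Psi\ge0.99\,\ell^2$ also for $0.94\,\ell^2\le\sigma^2\le\ell^2$. Since $0.95\cdot0.99>0.94$, we obtain $\sigma_t^2\ge0.94\,\ell^2$ for all $t$ whenever $\beta\ge0.95$. ∎

## Appendix E: Proof of Theorem 3

At $\sigma=(\sqrt{\ln M}+1)/\pi$ we have $\sigma^2\xi^2=o(1/M)$. Lemma 1(b) then gives $\beta^{\max}\le1+(\kappa+o(1))\alpha/M$. Since $\beta(\mathsf F_M)\le\beta^{\max}$, it remains to prove
$$\sup_{\sigma>0}\frac{\Psi(\sigma;\mathsf F_M)}{\sigma^2}\le1-(\kappa-o(1))\frac\alpha M.\tag{13}$$

We use the classical facts that $\psi$ is convex and $-1<\psi'<0$ [15], together with
$$0<\psi(w)-\max\{-w,0\}\le\psi(0),\qquad \psi(w)\le2\varphi(w)\ \text{ for }w\ge0 .$$
Put $k=\nu p$. Since $S$ is odd, $\mathsf F_M(Y)-S=D+k(Y)$, where
$$D=\sigma Z-\frac{\sin(\pi\sigma Z)}{\pi\sqrt M}.$$
The identity $\mathbb E[Z\sin(\pi\sigma Z)]=\pi\sigma\xi$ gives
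$$\mathbb E[D^2]\le\sigma^2-\frac{2\sigma^2\xi}{\sqrt M}+\frac{\min\{\sigma^2,1\}}M.\tag{14}$$
We treat three ranges of $\sigma$.

**Range 1: $\sigma\le\alpha$.** We have $|D|\le2\sigma|Z|$, $\nu(Y)\le\alpha\sigma|Z|$, and $|p(Y)|\le\alpha(1+|Z|)$.

The probability that $S$ lies within $\alpha^3$ of an edge is $O(\alpha^3/M)$. If $S$ lies farther from the edges and $|Z|\le\alpha^2/2$, then $|p(Y)|\le\alpha e^{-\alpha^4/8}$. Using the Gaussian tail bound for $|Z|>\alpha^2/2$, we get for large $M$
$$\mathbb E\big[2|Dk(Y)|+k(Y)^2\big]\le C\sigma^2\big(\alpha^7/M+e^{-\alpha^4/9}\big)\le C\sigma^2\alpha^7/M .$$
In this range, $\xi/\sqrt M\ge e^{\sqrt{\ln M}-1/2}/M$, and $e^{\sqrt{\ln M}}$ grows faster than every power of $\alpha$. By (14), $\Psi/\sigma^2\le1-\kappa\alpha/M$ for large $M$.

**Range 2: $\sigma\ge K\alpha$, for a large constant $K\ge2$.** Write $\mathsf F_M(r)=\bar r+\varepsilon(r)$. Then $|\varepsilon|\le C\alpha$ and $\Delta\le C\alpha^3/M$. In this range, $\xi\le1/M$ for large $M$. Lemma 1(a) yields
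$$\Psi/\sigma^2\le1-c\min\{\sigma/M,1\}+C\alpha/M,$$
with constants independent of $K$. We fix $K$ so that the right side is at most $1-\kappa\alpha/M$ for large $M$.

**Range 3: $\sigma=x\alpha$ with $1\le x\le K$.** By (5) and (6), $\mathbb E|k(Y)|=O(\alpha^2/M)$. Together with (14), this gives
$$\Psi\le\sigma^2+\frac1M\int\big(k^2q-2\sigma^2kq'\big)+O(1/M).$$
By symmetry, the integral is twice its restriction to $r\le M$. There, the second term of $p$ is negligible. With $r=\sigma w$, the first term of $p$ equals $\sigma\psi_x(w)$, where $\psi_x(w)=\psi(xw)/x$. On bounded $w$-intervals, $\nu(\sigma w)=1$ outside a set of measure $O(1/\alpha)$.

We now apply (7), with domination supplied by (5), (6), and the bounds on $\psi$. Uniformly in $x\in[1,K]$,
$$\frac{\Psi}{\sigma^2}\le1-\frac{x\alpha}M\left[\int\big(2\psi_x\varphi-\psi_x^2\Phi\big)+o(1)\right]=1-\frac{x\alpha}M\left[\kappa-\int(\psi-\psi_x)^2\Phi+o(1)\right].\tag{15}$$

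It remains to show that freezing the variance is harmless. The derivative of $y\mapsto y\,\psi(w/y)$ is $\chi(w/y)$, where $\chi(v)=\psi(v)-v\psi'(v)$. The bounds on $\psi$ and $\psi'$ give $\chi\ge0$. Since $\chi'(v)=-v\psi''(v)$, we also have $\chi\le\chi(0)=\psi(0)$. Integrating over $y\in[1/x,1]$ gives
$$0\le\psi-\psi_x\le(1-1/x)\,\psi(0).$$
We also have $\psi-\psi_x\le\psi$ and $\int\psi\Phi=1$. Finally, Jensen's inequality gives $\psi(0)\le\mathbb E[\psi(Z)]=\kappa$. Hence
$$\int(\psi-\psi_x)^2\Phi\le(1-1/x)\,\kappa .$$
The bracket in (15) is therefore at least $\kappa/x+o(1)$, which proves (13). ∎
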